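# Multi-scale Nyström Compression with No Loss in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Nyström methods replace one large decomposition by many small ones, each of which sees only what earlier layers have kept. Their basic difficulty is that errors may accumulate from layer to layer. In this paper, we show that depth can be made free. We propose the Roulette Nyström Method (RNM), whose layer reduces a weighted set of landmarks to $s$ landmarks using only their own kernel matrix. For every PSD matrix and every arrangement of any number of such layers, the expected error of rank-$k$ kernel PCA on the surviving landmarks is at most $1+(1+o(1))k/s$ times the optimum, as $s/k\to\infty$. The term $k/s$, including its constant, is the best possible even with unlimited access to the matrix. In particular, landmarks of asymptotically optimal quality can be selected in one pass, in any order, while storing $s+1$ points. The analysis uses no matrix concentration inequality. It rests on a leverage-corrected inverse which is concave in each weight of small leverage.

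## 1 Introduction

The Nyström method approximates an $n\times n$ kernel matrix $K$ from $s$ of its columns, called landmarks. Its best possible accuracy is known. Let $T_k$ be the sum of all but the $k$ largest eigenvalues of $K$, which is the optimal squared error of rank-$k$ kernel PCA (KPCA). Volume sampling achieves expected error $(1+\frac{k}{s+1-k})T_k$ [13, 17], and for some matrices no $s$ columns do essentially better than $(1+\frac ks)T_k$ [3, 17]. Volume sampling needs access to the whole data set. So do cheaper methods such as recursive leverage sampling [22] and randomly pivoted Cholesky [6], and recent constructions of nested index sets [16, 24].

Multilayer methods work with small matrices instead. The double Nyström method [21] compresses the sample subspace once. The nested Nyström method (NNM) of Lim et al. [20] compresses it repeatedly along a chain of subsamples. They show that an upper bound on the error decreases along the chain, but they do not compare the final error with that of the best landmarks. This leaves a question about the architecture itself: *how much accuracy is lost when every layer sees only its own small input, and how does the loss grow with the depth?*

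Known answers pay in accuracy or in width. The bounds for tournament pivoting deteriorate exponentially with the depth [10]. Merge-and-reduce with spectral sparsifiers [2] needs a width which grows with the depth, although for graph streams the overhead has been reduced to iterated logarithms [9]. The closest work is resparsification [18, 19] and its kernel version SQUEAK [5], which repeatedly resample by ridge leverage scores [1]. Their proofs maintain a spectral approximation at all times, which costs a logarithmic oversampling factor. For explicit feature vectors, $O(k\log k+k/\epsilon)$ columns can be selected in one pass [7]. That method stores linear combinations of all past vectors, which kernel evaluations on the stored points do not provide.

We show that, to first order, nothing has to be lost. For any network of our layers with width at least $s$, the Nyström approximation $\tilde K_{\mathcal J}$ on the surviving landmarks satisfies

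$$\mathbb E[K-\tilde K_{\mathcal J}]\preceq(1+o(1))\frac{T_k}{s}I\qquad(s/k\to\infty).$$

The bound does not depend on $n$, on the depth or shape of the network, or on eigengaps or coherence. Tbl 1 displays the resulting width.

**Table 1: Width for KPCA error $(1+\epsilon)T_k$**

| Method | Data available to a layer | Width |
|---|---|---|
| Volume sampling [17] | all | $k/\epsilon+k-1$ |
| Recursive leverage sampling [22] | all | $O(\frac k\epsilon\log\frac k\epsilon)$ |
| SQUEAK [5], given the ridge | its own input | $O(\frac k\epsilon\log n)$ |
| **RNM** | its own input | $(1+O(\epsilon^{1/4}))\,k/\epsilon$ |
| Lower bound [3, 17] | all | $k/\epsilon$ |

The random step inside our layer is that of resparsification. The new part is an analysis which works at constant oversampling, where the spectral approximation invariant is no longer available. It follows Burkholder's principle of controlling a martingale by a function that is concave in the permitted directions [4]. Inverse potentials appear in [2, 8, 12], and correcting sampling weights by leverage scores has been used against inversion bias [11] for independent samples [23]. We use such a correction only in the proof, where it handles an unbounded number of adaptively chosen steps.

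Section 2 introduces the notation, Section 3 describes RNM, and Section 4 gives the error analysis. The proofs are in the Appendix.

## 2 Nyström Approximation with Weighted Landmarks

Write $K=Y^\top Y$, where the columns $y_1,\dots,y_n$ of $Y$ are the mapped data points. They are used only in the analysis. Tbl 2 summarizes the notation. All constants hidden in $O(\cdot)$ are absolute.

**Table 2: Notation**

| Notation | Description |
|---|---|
| $K_k$, $T_k$ | best rank-$k$ approximation of $K$, and $\operatorname{tr}(K-K_k)$ |
| $v_1,v_2,\dots$ | orthonormal eigenvectors of $K$, by decreasing eigenvalue |
| $P_{\mathcal J}$ | orthogonal projector onto $\operatorname{span}\{y_j:j\in\mathcal J\}$ |
| $\tilde K_{\mathcal J}$ | $Y^\top P_{\mathcal J}Y=K_{:,\mathcal J}K_{\mathcal J,\mathcal J}^\dagger K_{\mathcal J,:}$ |
| $z$, $C(z)$ | nonnegative weights, and $\sum_jz_jy_jy_j^\top$ |
| $\lVert x\rVert_A^2$ | $x^\top Ax$ |

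Given $\mathcal J$, the orthogonal Nyström method (ONM) [15] computes the orthonormal directions $\tilde U$, at most $k$ in number, which minimize $\|Y-\tilde U\tilde U^\top Y\|_F$ within the span of the landmarks [20, 21]. Put $\tilde K_k=Y^\top\tilde U\tilde U^\top Y$, so that the squared KPCA error is $\operatorname{tr}(K-\tilde K_k)$. The following standard lemma reduces both error measures of [20] to quadratic forms of the Nyström residual.

**Lemma 1.** *Let $X_k=\sum_{j\le k}v_j^\top(K-\tilde K_{\mathcal J})v_j$. Then*

$$\operatorname{tr}(K-\tilde K_k)\le T_k+X_k,\qquad\|K-\tilde K_k\|_F\le\|K-K_k\|_F+X_k.$$

For a set $\mathcal I$ with positive weights, let $\bar K=(\sqrt{z_iz_j}K_{ij})_{i,j\in\mathcal I}$. Its *local leverage scores* at ridge $\lambda\ge0$ are

$$\ell_i^{\rm loc}=\big(\bar K(\bar K+\lambda I)^\dagger\big)_{ii}=z_i\,y_i^\top\Big(\lambda I+\sum_{j\in\mathcal I}z_jy_jy_j^\top\Big)^\dagger y_i.\tag{1}$$

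Their sum is the effective dimension $d_\lambda(\bar K)$. It decreases continuously from $\operatorname{rank}\bar K$ to $0$ as $\lambda$ grows.

## 3 Roulette Nyström Method

RNM consists of any number of compression layers followed by a final ONM layer. A compression layer has a ridge part and a roulette part, and is described in Alg 1.

**Algorithm 1: One compression layer**

```
Require: weighted set (I, z), its kernel matrix, width s, 0 < δ ≤ 1/6
Ensure:  a weighted subset with at most s points
Set η = δ³ and D = (1−δ)² η s
While |I| > s:
  1: Ridge part:
       let λ be the smallest nonnegative number with d_λ ≤ D
  2: Roulette part:
       while |I| > s and some i has local leverage ≤ (1−δ)η at ridge λ:
         with probability δ, set z_i = 0 and remove i from I
         otherwise replace z_i by z_i/(1−δ)
```

**Ridge part:** The layer finds the scale which its width can resolve. It needs neither the rank $k$ nor an estimate of $T_k$.

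**Roulette part:** A point of small leverage is either removed or made heavier, and its expected weight is unchanged. The scores in Eqn (1) are updated after every step. As in priority sampling [14], a weight records how much discarded data a survivor represents.

**Stacking the layers:** Initially all $n$ points have weight one. A *network of width at least $s$* repeatedly takes any subset of the points of positive weight and applies Alg 1 to it, with some width $s'\ge s$ and a common $\delta$. The subsets and widths may depend on all earlier outcomes. We require only that $K$ is fixed in advance and that the number of layers is almost surely finite. The output $\mathcal J$ is the set of points of positive weight. If the last layer receives all remaining points and has width $s$, then $|\mathcal J|\le s$.

**Time complexity analysis:** We count an $m\times m$ eigendecomposition, together with the scalar equation for $\lambda$, as $O(m^3)$ operations.

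**Proposition 1.** *On $m$ input points, Alg 1 terminates almost surely, uses $O(m^2)$ space, and takes $O(m^3/\delta)$ operations in expectation.*

**Selecting the parameters:** The analysis covers every rank $k\le\delta^4s$ at once. The fixed choice $\delta=1/6$ gives the optimal order $k/s$ for the excess error. Letting $\delta\to0$ gives the optimal constant.

### 3.1 Extension to Streams, Trees and Changing Data

Each of the following is a network in the above sense, so our error bounds apply without change.

**Streams:** Apply a layer after each arriving point. This selects the landmarks in one pass, stores $s+1$ points, and makes at most $(s+1)n$ kernel evaluations. With batches of $s$ points, it stores $2s$ points and takes $O(ns^2/\delta)$ expected time. The final ONM layer then reads $K_{:,\mathcal J}$ once, in $O(s^2)$ space.

**Trees:** Each node of an arbitrary merge tree compresses the union of its children's outputs. It sends $s$ weighted points to its parent.

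**Nested chains:** Layers of widths $s\ge s_1\ge\dots\ge s_t$ produce sets $\mathcal J\supseteq\mathcal J_1\supseteq\dots\supseteq\mathcal J_t$, as in NNM. Each $\mathcal J_i$ is computed from its weighted predecessor alone and satisfies the bound for width $s_i$.

**Insertions and deletions:** Store the data at the leaves of a balanced tree, and rerun the layers above an updated leaf with fresh randomness. For an update sequence fixed in advance, the root has the same law as in a static run. An update takes $O(s^3\delta^{-1}\log n)$ expected time.

## 4 Error Analysis of RNM

We first represent a network as a single random process on the weights. We then construct a potential for this process, and use it to bound the error at a fixed ridge and at a fixed width.

### 4.1 Representation as a Roulette Process

A *roulette process* starts at $z=(1,\dots,1)$. In each step it chooses, from the past, an index $i$ with $z_i>0$ and a target $z_i'\ge z_i$. It then replaces $z_i$ by $z_i'$ with probability $z_i/z_i'$, and by $0$ otherwise. The process stops after an almost surely finite number of steps. For $B\succ0$, define

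$$M(z)=B+C(z),\qquad\ell_j(z)=z_j\,y_j^\top M(z)^{-1}y_j .$$

A step is *$(B,\eta)$-admissible* if $\ell_i\le\eta$ in the state where $i$ has survived with weight $z_i'$. Since $\ell_i$ increases with $z_i$, we then have $\ell_i\le\eta$ on the whole segment $0\le z_i\le z_i'$. Admissibility is preserved when $B$ increases in the PSD order. A process is admissible if all its steps are.

By Eqn (1), a step of Alg 1 at ridge $\lambda$ satisfies

$$z_i'\,y_iy_i^\top\preceq\eta\,(\lambda I+C(z)),\tag{2}$$

because the points outside the layer only increase the right side. The step is therefore $(\Lambda I,\eta)$-admissible for every positive $\Lambda\ge\lambda$. The shape of the network plays no further role.

### 4.2 A Separately Concave Potential

A function which is concave in $z_i$ on every admissible segment is a supermartingale. We would like to control $M^{-1}$, but it is convex in each weight, so its expectation grows at every step. We repair this by adding extra weight to points according to their leverage. For $\alpha>0$, let

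$$\hat M(z)=B+\sum_jz_j\Big(1+\frac{\alpha\,\ell_j(z)}{\ell_j(z)+\eta}\Big)y_jy_j^\top,\qquad\text{so that}\quad M\preceq\hat M\preceq(1+\alpha)M.\tag{3}$$

The extra weight of $i$ is convex in $z_i$, and this pays for the convexity of the inverse. Changing $z_i$ also changes every other leverage score. Lem 2 shows that these side effects pay for themselves.

**Lemma 2.** *Let $\eta\le1/200$, $\alpha\le1/4$, $z_i>0$ and $\ell_i(z)\le\eta$. Replace $z_i$ by $(1+t)z_i$, and expand $\hat M(t)=\hat M+t\hat M_1+t^2\hat M_2+O(t^3)$. Then*

$$\hat M_1M^{-1}\hat M_1\preceq\rho\,\hat M_2,\qquad\rho=\alpha+13\eta/\alpha .$$

The first consequence is that repeated compression hardly biases the inverse.

**Proposition 2.** *Consider a $(B,\eta)$-admissible process with $\eta\le1/200$. For a fixed vector $x$, let $q_0$ and $q$ be the initial and final values of $x^\top M(z)^{-1}x$. Then*

$$q_0\le\mathbb Eq\le(\mathbb Eq^2)^{1/2}\le(1+26\eta)q_0,\qquad\mathbb E(q-q_0)^2\le56\eta\,q_0^2 .$$

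### 4.3 Error Bounds Independent of the Depth

To obtain the sharp constant, we bound the total noise injected by one point over its lifetime. Let $\pi_i=y_i^\top(M-z_iy_iy_i^\top)^{-1}y_i$, which does not depend on $z_i$. A step on $i$ has variance $z_i(z_i'-z_i)$.

**Lemma 3.** *For a $(B,\eta)$-admissible process with $\eta\le1/200$, and for every $i$,*

$$\Theta_i:=\mathbb E\sum_{\text{steps on }i}\pi_i\,z_i(z_i'-z_i)\le(1+O(\sqrt\eta))\,\eta .$$

**Theorem 1.** *The final support $\mathcal J$ of a $(\lambda I,\eta)$-admissible process with $\eta\le1/200$ satisfies*

$$\mathbb E[K-\tilde K_{\mathcal J}]\preceq(1+O(\sqrt\eta))\,\eta\lambda\,I.$$

The ridges chosen by Alg 1 are random, so we still need to control them. Let $P_k$ project onto $k$ leading eigenvectors of $YY^\top$, and define

$$r_j=\|(I-P_k)y_j\|^2,\qquad R(z)=\sum_jz_jr_j .$$

Initially $R=T_k$. For $x>1$, let $\tau_x$ be the first time at which $R>xT_k$.

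**Lemma 4.** *Consider a network of width at least $s$. Let $1\le k\le\delta^4s$, $T_k>0$, $\eta=\delta^3$ and $D=(1-\delta)^2\eta s$. Every step begun before $\tau_x$ uses a ridge at most $xT_k/(D-k)$, and*

$$\Pr(\tau_x<\infty)\le e^{-h(x)/(2\eta)},\qquad h(x)=\log x-1+1/x .$$

Thm 1 and Lem 4 give our main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $K$ be any PSD matrix, let $0<\delta\le1/6$, and let $\mathcal J$ be the output of any network of width at least $s$. For every $1\le k\le\delta^4s$,*

$$\mathbb E[K-\tilde K_{\mathcal J}]\preceq(1+c\delta)\frac{T_k}{s}\,I.\tag{4}$$

*Consequently, the final ONM layer satisfies*

$$\mathbb E\operatorname{tr}(K-\tilde K_k)\le\Big(1+(1+c\delta)\frac ks\Big)T_k,$$

$$\mathbb E\|K-\tilde K_k\|_F\le\|K-K_k\|_F+(1+c\delta)\frac ks\,T_k .$$

For $\epsilon\le6^{-4}$, the choices $\delta=\epsilon^{1/4}$ and $s=\lceil(1+c\delta)k/\epsilon\rceil$ give expected KPCA error at most $(1+\epsilon)T_k$. For larger $\epsilon\le1$, the choice $\delta=1/6$ gives it with $s=O(k/\epsilon)$.

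The leading constant in Thm 2 cannot be improved. For all $k\le s$ and $\zeta>0$, there is a PSD matrix for which every set of $s$ landmarks has $\operatorname{tr}(K-\tilde K_{\mathcal J})\ge(1+k/s-\zeta)T_k>0$ [3, 17].

Finally, Proposition 3 gives small explicit constants at a fixed ridge. It also shows that independence of the depth does not follow from unbiasedness alone: the leverage threshold must be small enough.

**Proposition 3.** *(a) Every $(\lambda I,1/10)$-admissible process satisfies*

$$\mathbb E[K-\tilde K_{\mathcal J}]\preceq\lambda K(K+\lambda I)^{-1}.\tag{5}$$

*In particular, suppose every layer uses the same ridge $\lambda>0$ and makes steps with $z_i'=1.1z_i$ for as long as some $\ell_i^{\rm loc}\le1/11$. If the last layer receives all remaining points, then Eqn (5) holds and $\mathbb E|\mathcal J|\le11\,d_\lambda(K)$.*

*(b) For every $N$, some $(\lambda I,4/5)$-admissible process with at most $N$ steps violates Eqn (5) by the factor $(3/2)^N$.*

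## 5 Conclusion

We presented a Nyström compression layer which can be composed arbitrarily often. Its expected error matches, to first order in $k/s$, the best worst-case guarantee for landmarks chosen from the whole matrix.

The result has three limitations. First, it concerns layers which keep weighted data points, and says nothing about the eigenvector compression of NNM itself. Second, the bounds hold in expectation, whereas the wider layers of [5, 19] give operator norm bounds with high probability. Third, the constants in Thm 2 are large, including the requirement $s\ge6^4k$, and we report no experiments. The largest leverage threshold for which Eqn (5) always holds lies between $1/10$ and $4/5$, and determining it remains open.

## A Proof of Lem 1

Let $Y_k=Y\sum_{j\le k}v_jv_j^\top$. The matrix $P_{\mathcal J}Y_k$ has rank at most $k$, and its columns lie in the span of the landmarks. The optimality of ONM gives

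$$\operatorname{tr}(K-\tilde K_k)\le\|Y-P_{\mathcal J}Y_k\|_F^2=\|Y-Y_k\|_F^2+\|(I-P_{\mathcal J})Y_k\|_F^2=T_k+X_k,$$

where the two summands have orthogonal row spaces.

The matrix $K-\tilde K_k$ is PSD. By Weyl's inequality, its $j$-th eigenvalue is at least the $(k+j)$-th eigenvalue of $K$, taken to be zero when $k+j>n$. These nonnegative differences sum to at most $X_k$. The triangle inequality for the Euclidean norm gives the second claim. ∎

## B Proof of Proposition 1

Each step removes a point with probability $\delta$, so the expected number of steps is at most $m/\delta$. In coordinates for the span of the input, a step is a rank-one update, and all scores can be updated in $O(m^2)$ operations. This also holds when $\lambda=0$, since removing a point of leverage below one preserves the span.

A roulette part starts with $d_\lambda\le D$. If it ends with more than $s$ points, then it ends with $d_\lambda>(1-\delta)\eta s=D/(1-\delta)$. For $\lambda>0$, the effective dimension is concave in the weights, so it is a nonnegative supermartingale. For $\lambda=0$ it is constant. By Markov's inequality, another ridge part is needed with conditional probability at most $1-\delta$. The expected number of ridge parts is therefore at most $1/\delta$. ∎

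## C Proof of Lem 2

Put $a_j=\sqrt{z_j}\,y_j$, $\ell=\ell_i$ and $L_j=a_i^\top M^{-1}a_j$, all evaluated at $t=0$. Cauchy–Schwarz gives $L_j^2\le\ell\,\ell_j$. By the Sherman–Morrison formula,

$$\ell_j(t)=\ell_j-\frac{t}{1+t\ell}L_j^2\quad(j\ne i),\qquad\ell_i(t)=\frac{(1+t)\ell}{1+t\ell}.\tag{6}$$

Let $\phi(x)=\alpha x/(x+\eta)$. Then $\hat M(t)=B+\sum_jw_j(t)a_ja_j^\top$, where

$$w_j(t)=1+\phi(\ell_j(t))\quad(j\ne i),\qquad w_i(t)=(1+t)\big(1+\phi(\ell_i(t))\big).$$

Write $w_{j,1}$ and $w_{j,2}$ for the coefficients of $t$ and $t^2$ in $w_j(t)$.

**The points $j\ne i$.** At $\ell_j$ we have $\phi'=\alpha\eta/(\ell_j+\eta)^2$ and $\phi''/2=-\phi'/(\ell_j+\eta)$. Hence $w_{j,1}=-\phi'L_j^2$, and

$$w_{j,2}=\phi'L_j^2\Big(\ell-\frac{L_j^2}{\ell_j+\eta}\Big)\ge\phi'L_j^2\,\frac{\ell\eta}{\ell_j+\eta}\ge0 .$$

It follows that

$$w_{j,1}^2\le\phi'L_j^2\,\frac{\alpha\eta\,\ell\,\ell_j}{(\ell_j+\eta)^2}\le\alpha\,w_{j,2}.\tag{7}$$

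**The point $i$.** Put $r=1+t$, $b=\ell(1+\eta)$ and $e=\eta(1-\ell)$, so that $b+e=\ell+\eta$. Then $w_i=r+\alpha\ell r^2/(br+e)$. Differentiating at $r=1$ and using $\ell\le\eta$, we obtain

$$1\le w_{i,1}=1+\alpha\ell\,\frac{b+2e}{(b+e)^2}\le1+\alpha,\qquad w_{i,2}=\frac{\alpha\ell e^2}{(b+e)^3}\ge\frac{\alpha\ell(1-\eta)^2}{8\eta}.$$

Since $8(1+\alpha)^2/(1-\eta)^2\le13$, this gives

$$\ell\,w_{i,1}^2\le\frac{13\eta}{\alpha}\,w_{i,2}.\tag{8}$$

**Combining the two.** Fix a vector $u$ and put $u_j=a_j^\top u$. Because $\sum_ja_ja_j^\top\preceq M$, we have $\|\sum_jc_ja_j\|_{M^{-1}}^2\le\sum_jc_j^2$ for all real $c_j$. Therefore

$$\begin{aligned}\|\hat M_1u\|_{M^{-1}}&\le\sqrt\ell\,|w_{i,1}u_i|+\Big(\sum_{j\ne i}w_{j,1}^2u_j^2\Big)^{1/2}\\&\le\sqrt{13\eta/\alpha}\,\big(w_{i,2}u_i^2\big)^{1/2}+\sqrt\alpha\,\Big(\sum_{j\ne i}w_{j,2}u_j^2\Big)^{1/2}\\&\le\big(\rho\,u^\top\hat M_2u\big)^{1/2}.\end{aligned}$$

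The second line uses Eqn (7) and Eqn (8), and the last is Cauchy–Schwarz. ∎

## D Proof of Proposition 2

Here and in Appendices E, F and I, we may stop the process after $N$ steps and then let $N\to\infty$. The limits are justified by bounded or monotone convergence.

We use the following expansion. If $\Delta(t)=\Delta+t\Delta_1$ and $u=\hat M^{-1}\Delta$, then

$$\begin{aligned}\Delta(t)^\top\hat M(t)^{-1}\Delta(t)={}&\Delta^\top u+t\big(2\Delta_1^\top u-u^\top\hat M_1u\big)\\&+t^2\big(\|\Delta_1-\hat M_1u\|_{\hat M^{-1}}^2-u^\top\hat M_2u\big)+O(t^3).\end{aligned}\tag{9}$$

Take $\alpha=26\eta$, so that $\rho\le2/3$. Let $\hat q=x^\top\hat M^{-1}x$, and apply Eqn (9) with $\Delta=x$ and $\Delta_1=0$. Put $A=\|\hat M_1u\|_{\hat M^{-1}}^2$. Lem 2 and $\hat M\succeq M$ give $A\le\frac23u^\top\hat M_2u$. Cauchy–Schwarz gives $(u^\top\hat M_1u)^2\le\hat qA$. The coefficient of $t^2$ in $\hat q^2$ is thus

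$$(u^\top\hat M_1u)^2+2\hat q\,(A-u^\top\hat M_2u)\le\hat q\,(3A-2u^\top\hat M_2u)\le0 .$$

So $\hat q^2$ is concave on every admissible segment, including the endpoint $z_i=0$ by continuity. It is therefore a supermartingale. By Eqn (3),

$$\mathbb Eq^2\le(1+\alpha)^2\,\mathbb E\hat q^2\le(1+\alpha)^2q_0^2 .$$

Convexity of the inverse gives $\mathbb Eq\ge q_0$. Finally, $\mathbb E(q-q_0)^2\le\mathbb Eq^2-q_0^2\le56\eta\,q_0^2$. ∎

## E Proof of Lem 3

Assume $y_i\ne0$. Write $\pi=\pi_i$, let $\pi_0$ be its initial value, and put $\beta=\eta/(1-\eta)$. A step on $i$ is admissible exactly when $z_i'\pi\le\beta$.

**Change of measure.** The weight $z_i$ is a nonnegative martingale starting at one. Let $\Pr^*$ be the measure whose density is the final value of $z_i$. Under $\Pr^*$, the point $i$ survives every step, and the steps on other points keep their conditional laws. Hence $\Theta_i=\mathbb E^*\sum\pi\,(z_i'-z_i)$, and the intervals $[z_i,z_i')$ in this sum are disjoint.

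For $w\ge1$, let $\sigma_w$ be the time just before the step whose interval contains $w$, with $\sigma_w=\infty$ if there is none. Then

$$\Theta_i=\int_1^\infty\mathbb E^*\big[\pi(\sigma_w);\,\sigma_w<\infty\big]\,dw,\qquad\text{and}\quad w\,\pi(\sigma_w)\le\beta\ \text{ when }\sigma_w<\infty.\tag{10}$$

**Freezing the weight.** Fix $w$. Up to time $\sigma_w$ we have $z_i\le w$. Under $\Pr^*$, the weights of the other points, stopped at $\sigma_w$, therefore form a $(B+wy_iy_i^\top,\eta)$-admissible process. For this process, the quadratic form of Proposition 2 with $x=y_i$ is $Q=\pi/(1+w\pi)$. Its stopped value satisfies

$$\mathbb E^*Q\le(1+26\eta)Q_0,\qquad\mathbb E^*(Q-Q_0)^2\le56\eta\,Q_0^2.\tag{11}$$

We split the integral in Eqn (10) at $w_0=\beta/\pi_0$.

**The range $w\le w_0$.** When $\sigma_w<\infty$, we have $\pi(\sigma_w)\le(1+\beta)Q$. Also $Q_0\le\pi_0$. By Eqn (11), this range contributes at most $(1+\beta)(1+26\eta)\beta=(1+O(\eta))\eta$.

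**The range $w=vw_0$ with $v>1$.** Let $p(v)=\Pr^*(\sigma_w<\infty)$, with $p(v)=0$ if $w<1$. This range contributes at most $\beta\int_1^\infty p(v)\,dv/v$. We bound $p(v)$ in two ways.

First,

$$1/\pi=\min\{u^\top(M-z_iy_iy_i^\top)u:\ u^\top y_i=1\}$$

is concave in the other weights, so it is a nonnegative supermartingale under $\Pr^*$. At $\sigma_w$ it is at least $w/\beta=v/\pi_0$. Hence $p(v)\le1/v$.

Second, $wQ\le\beta/(1+\beta)$ at $\sigma_w$, whereas $wQ_0=v\beta/(1+v\beta)$. So on $\{\sigma_w<\infty\}$,

$$1-\frac Q{Q_0}\ge\frac{v-1}{v(1+\beta)} .$$

By Eqn (11) and Chebyshev's inequality, $p(v)\le60\eta\,v^2/(v-1)^2$.

For $v\ge2$ we use the geometric mean of the two bounds. This yields

$$\int_1^\infty\frac{p(v)}v\,dv\le\int_1^2\min\Big\{1,\frac{240\eta}{(v-1)^2}\Big\}dv+\int_2^\infty\frac{\sqrt{240\eta}}{v^{3/2}}\,dv=O(\sqrt\eta).$$

Adding the two ranges completes the proof. ∎

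## F Proof of Thm 1

Fix $g\in\mathbb R^n$. Take $B=\lambda I$ and $\alpha=3\sqrt\eta\le1/4$, so that $\rho=\frac{22}3\sqrt\eta<0.52$. Define

$$\Delta(z)=\sum_j(1-z_j)g_jy_j,\qquad\Phi(z)=\Delta(z)^\top\hat M(z)^{-1}\Delta(z).$$

Initially $\Phi=0$.

The range of $\hat M-\lambda I$ lies in the span of the points of positive weight, so

$$\lambda\hat M^{-1}\succeq I-P_{\mathcal J}.\tag{12}$$

The vector $Yg-\Delta$ lies in the same span. Hence

$$g^\top(K-\tilde K_{\mathcal J})g=\|(I-P_{\mathcal J})\Delta\|^2\le\lambda\Phi .$$

Now consider a point of an admissible segment for $i$ with $z_i>0$. In Eqn (9) we have $\Delta_1=-z_ig_iy_i$, and $\|\Delta_1\|_{\hat M^{-1}}^2\le z_i^2g_i^2\pi_i$. Put $H=u^\top\hat M_2u\ge0$. By Lem 2, the coefficient of $t^2$ in $\Phi$ is at most

$$\Big(\|\Delta_1\|_{\hat M^{-1}}+\sqrt{\rho H}\Big)^2-H\le\frac{\|\Delta_1\|_{\hat M^{-1}}^2}{1-\rho}\le\frac{g_i^2\pi_iz_i^2}{1-\rho}.$$

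Thus $\Phi-g_i^2\pi_iz_i^2/(1-\rho)$ is concave in $z_i$ on the segment. A step on $i$ therefore increases $\Phi$ in conditional expectation by at most $g_i^2\pi_iz_i(z_i'-z_i)/(1-\rho)$. Summing over all steps and applying Lem 3,

$$\mathbb E\Phi\le\frac1{1-\rho}\sum_ig_i^2\,\Theta_i\le(1+O(\sqrt\eta))\,\eta\,\|g\|^2 .\qquad∎$$

## G Proof of Lem 4

Since $1\le k\le\delta\eta s$ and $\delta\le1/6$,

$$D-k\ge(1-3\delta)\eta s\ge\frac{k}{2\delta}\ge1.\tag{13}$$

**The ridges.** Suppose a ridge part chooses $\lambda>0$. Its layer has width at least $s$, so $d_\lambda(\bar K)\ge D$. The eigenvalues of $\bar K$ after the $k$-th sum to at most $R(z)$. Hence $d_\lambda(\bar K)\le k+R(z)/\lambda$, and $\lambda\le R(z)/(D-k)$. This proves the first claim.

**No point becomes heavy.** Put $\mu=2\eta xT_k$. Consider a step on $i$ begun before $\tau_x$, with $r_i>0$. Evaluate Eqn (2) on the unit vector along $(I-P_k)y_i$. Using the first claim and Eqn (13), we get

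$$z_i'r_i\le\eta\,(\lambda+R(z))\le\mu .$$

Let $\mathcal L=\{j:r_j\le\mu\}$. Up to and including time $\tau_x$, the points outside $\mathcal L$ keep weight one, and the points in $\mathcal L$ satisfy $z_jr_j\le\mu$.

**The tail bound.** The product

$$W=\prod_{j\in\mathcal L}\Big(1+(x-1)\frac{z_jr_j}\mu\Big)$$

is affine in each weight, so it is a nonnegative martingale. Let $A=\sum_{j\in\mathcal L}r_j\le T_k$. Initially $W\le e^{(x-1)A/\mu}$. Since $1+(x-1)a\ge x^a$ for $0\le a\le1$, at time $\tau_x$ we have $W\ge x^{(A+(x-1)T_k)/\mu}$. Optional stopping gives

$$\Pr(\tau_x<\infty)\le\exp\frac{(x-1-\log x)A-(x-1)T_k\log x}{\mu}.$$

The right side increases with $A$, and at $A=T_k$ it equals $e^{-h(x)/(2\eta)}$. ∎

## H Proof of Thm 2

We have $\eta=\delta^3\le1/216$. If $T_k=0$, every local matrix has rank at most $k<D$, so every ridge is zero. Thm 1 then applies with every $\lambda>0$, and the error vanishes.

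Assume $T_k>0$. Fix a unit vector $g$, and let $X=g^\top(K-\tilde K_{\mathcal J})g$. For $m\ge0$, put

$$x_m=2^m(1+\delta),\qquad\Lambda_m=\frac{x_mT_k}{D-k},\qquad\mathcal E_m=\{\tau_{x_m}=\infty\}.$$

The events $\mathcal E_m$ increase. Their union has probability one, since the process is almost surely finite. By Lem 4 and Eqn (2), the process stopped at $\tau_{x_m}$ is $(\Lambda_mI,\eta)$-admissible. On $\mathcal E_m$ it coincides with the original process.

**The main term.** Thm 1 and Eqn (13) give

$$\mathbb E[X;\mathcal E_0]\le(1+O(\sqrt\eta))\,\eta\Lambda_0,\qquad\eta\Lambda_0\le\frac{1+\delta}{1-3\delta}\cdot\frac{T_k}s.\tag{14}$$

**The remaining terms.** Take $B=\Lambda_mI$. As in Eqn (12), we have $X\le\Lambda_m(Yg)^\top M^{-1}(Yg)$. The initial value of this quadratic form is $g^\top K(K+\Lambda_mI)^{-1}g\le1$. Proposition 2, applied to the stopped process, gives $\mathbb E[X^2;\mathcal E_m]\le4\Lambda_m^2$. By Cauchy–Schwarz and Lem 4,

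$$\sum_{m\ge0}\mathbb E[X;\mathcal E_{m+1}\setminus\mathcal E_m]\le4\Lambda_0\sum_{m\ge0}2^me^{-h(x_m)/(4\eta)}.$$

Since $h'(x)=(x-1)/x^2$, we have $h(1+\delta)\ge\delta^2/3$. For $m\ge1$, the convexity of $m\mapsto h(2^m)$ gives $h(x_m)\ge m\,h(2)\ge m/6$. The last sum is therefore at most

$$e^{-1/(12\delta)}+\sum_{m\ge1}2^me^{-m/(24\delta^3)}=O(\delta^4).$$

So the remaining terms contribute $O(\delta)\,\eta\Lambda_0$. Together with Eqn (14), this proves Eqn (4).

Applying Eqn (4) to $v_1,\dots,v_k$ and using Lem 1 gives the two bounds for ONM. ∎

## I Proof of Proposition 3

**(a)** Use the notation of Appendix C with $B=\lambda I$, but take $\phi(x)=5x$. Thus $\hat M=M+5\sum_j\ell_ja_ja_j^\top$. Eqn (6) gives

$$w_{j,1}=-5L_j^2,\qquad w_{j,2}=5\ell L_j^2\qquad(j\ne i),$$

$$w_{i,1}=1+5\ell(2-\ell),\qquad w_{i,2}=5\ell(1-\ell)^2 .$$

We split the formula $\|v\|_{\hat M^{-1}}^2=\max_\xi\,(2v^\top\xi-\xi^\top\hat M\xi)$ among the summands of $\hat M$, omitting the indices with $a_j=0$. This gives

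$$\|\hat M_1u\|_{\hat M^{-1}}^2\le\ell\,w_{i,1}^2u_i^2+\sum_{j\ne i}\frac{w_{j,1}^2}{5\ell_j}\,u_j^2\le u^\top\hat M_2u .$$

The last inequality uses $L_j^2\le\ell\ell_j$, together with $w_{i,1}^2\le1.95^2<4.05\le5(1-\ell)^2$ for $\ell\le1/10$.

By Eqn (9), $x^\top\hat M^{-1}x$ is a supermartingale for every $x$. Eqn (12) also holds for this $\hat M$, and initially $\hat M\succeq\lambda I+YY^\top$. Hence

$$\mathbb E[I-P_{\mathcal J}]\preceq\lambda(\lambda I+YY^\top)^{-1}.$$

Multiplying by $Y^\top$ on the left and $Y$ on the right proves Eqn (5).

The stated layers make $(\lambda I,1/10)$-admissible steps. After the last layer every score exceeds $1/11$, so $|\mathcal J|$ is at most $11$ times the final effective dimension. The effective dimension of all $n$ weighted points is concave in $z$, so its expectation is at most $d_\lambda(K)$.

**(b)** Take scalar features with $y_j^2=3^{-j}$ for $1\le j\le N$, and let $\lambda=3^{-N}/2$. Then $\lambda+\sum_{m>j}y_m^2=3^{-j}/2$ for $0\le j\le N$.

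Make steps with target $z_j'=2$ on $j=1,2,\dots$ in turn, and stop at the first survival. A survivor has leverage $2/(2+\frac12)=\frac45$, so the process is admissible. All points are removed with probability $2^{-N}$, and otherwise the Nyström approximation is exact. Thus $\mathbb E[K-\tilde K_{\mathcal J}]=2^{-N}K$, whereas $\lambda K(K+\lambda I)^{-1}=3^{-N}K$. ∎
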